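# Approximating the Non-Elementary Column Generation Bound of Undirected Routing Problems in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dual Feasible Functions (DFFs) give lower bounds for routing problems in linear time, but these bounds can be far below the Column Generation (CG) bound. We show that, asymptotically, almost the same speed is possible at almost no loss of quality. We consider `Capacitated General Routing` on an undirected graph with $n$ vertices, $m$ edges, integer data at most $U$, a fixed vehicle cost and an unlimited fleet. The columns are non-elementary routes, *i.e.*, services may be repeated. We compute deterministically a dual feasible solution worth at least $1-\varepsilon$ times the CG bound, using
$$m\cdot 2^{O(\sqrt{\log n\,\log(1/\varepsilon)})}\cdot(\log(nU)/\varepsilon)^{O(1)}$$
arithmetic operations. The vehicle capacity is kept exact, the number of services per route is unrestricted, and no pricing problem is solved. The method replaces the single DFF by one staircase function per vertex. The result also holds when a service cannot be repeated immediately, which covers the basic $q$-route bound of symmetric `Vehicle Routing`. With an additional distance constraint, near-linear time suffices to reach $1-\varepsilon$ times the CG bound of the instance in which both limits are enlarged by a factor $1+\varepsilon$.

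**Keywords:** Dual Feasible Functions, Column Generation, Arc Routing, $q$-Routes, Almost-Linear Time

## 1. Introduction

Dual Feasible Functions (DFFs) come from the analysis of `Bin-Packing`; see, in order of appearance, [13, 17, 9] and the survey [8]. A function $f:[0,1]\to[0,1]$ is a DFF if, for all demands $q_i\in[0,Q]$ and multiplicities $a_i\in\mathbb Z_+$,
$$\sum_i a_iq_i\le Q\quad\Longrightarrow\quad\sum_i a_if(q_i/Q)\le 1.\tag{$\star$}$$
The values of a DFF thus satisfy all dual constraints of a Column Generation (CG) model with equal column costs, and no pricing is needed.

Porumbel and Goncalves [19] carried this idea over to columns whose cost is a sum of distances. Their routing bounds take milliseconds and are often close to the CG bound. However, they ignore dead-heading (travel without service), and on some benchmarks they reach less than a quarter of the CG bound. Their mixed CG-DFF bounds close this gap only by returning to CG. This leaves a natural question: *can DFF speed and CG quality be obtained together on every instance?*

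We give an asymptotic positive answer for their model, in which the graph is undirected and the routes are non-elementary.

- With a capacity constraint and an unlimited fleet, $1-\varepsilon$ times the CG bound is reached in $m^{1+o(1)}$ arithmetic operations, for fixed $\varepsilon$ and polynomially bounded integer data (Theorem 2). The dependence on $Q$ is polylogarithmic, and $Q$ is not relaxed. A fleet limit can be included with a slack of $1+\varepsilon$ on that limit (Corollary 1).
- The unlimited-fleet result still holds if immediate repetitions of a service are forbidden (Theorem 4).
- With both a capacity and a distance constraint, near-linear time suffices if the comparison is made with limits enlarged by $1+\varepsilon$ (Theorem 3). Keeping both the capacity and the service distance exact rules out a fully polynomial scheme, unless P = NP (Proposition 2).

Non-elementary routes go back to the $q$-routes of [7]. For `Arc Routing`, one exact pricing call takes $O(Q(m+n\log n))$ time [16]. For fixed $\varepsilon$, our whole computation is asymptotically below this as soon as $Q$ is at least a fixed power of $n$ and the other data are polynomial in $Q$. General covering schemes [18, 11] accept approximate pricing, but they add one column per call. When routes hold few services, they need a number of calls proportional to the number of demands. Fast approximations are known for finding a *single* constrained shortest path with non-negative weights [4, 3, 2]. The CG bound also involves profits, repeated edges and the simultaneous covering of all demands. We know of no earlier subquadratic approximation scheme for it.

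Section 2 constructs a system of local inequalities that describes the dual polytope up to a factor $1-\varepsilon$. Section 3 optimizes over this system. Section 4 treats distance constraints, and Section 5 concludes. Appendix A deals with $q$-routes. The study is theoretical and reports no experiments. Running times count arithmetic operations and comparisons on real numbers.

## 2. DFF Bounds for `Capacitated General Routing`

### 2.1. Problem Definition and a First Bound

#### 2.1.1. The Column Generation Model

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices, $m$ edges, integer lengths $d_e\ge1$ and a depot $v_0$. Vehicles have an integer capacity $Q\ge1$ and a fixed cost $F\ge0$. Let $U$ bound $Q$, $F$ and the lengths.

A set $\mathcal T$ of edges and non-depot vertices, called *tasks*, requires service. Task $\ell$ has an integer demand $q_\ell\in[0..Q]$ and must be serviced $b_\ell\ge0$ times. A vertex task has $q_\ell\ge1$ and is viewed as a loop of length $d_\ell=0$.

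A *step* is an oriented traversal that either services a task or dead-heads an edge. A *walk* $W$ is a sequence of consecutive steps, and $d(W)$ is its length. For any vector $\mathbf y$ indexed by tasks, $y(W)$ is the sum of $y_\ell$ over the services of $W$, with multiplicity. In particular, $q(W)$ is the load of $W$.

A *route* $R$ is a walk from $v_0$ to $v_0$ with at least one service and $q(R)\le Q$. Its cost is $c(R)=F+d(R)\ge1$. As in [19], a route may service a task $\ell$ any number $a_\ell(R)$ of times. The CG program minimizes $\sum_Rc(R)x_R$ subject to $\sum_Ra_\ell(R)x_R\ge b_\ell$ and $\mathbf x\ge0$. We work with its dual:
$$LB_{\rm CG}=\max\{\mathbf b^\top\mathbf y:\ \mathbf y\ge0,\ \ y(R)\le c(R)\text{ for every route }R\}.\tag{2.1}$$

#### 2.1.2. A Closed-Form Bound within a Factor of Three

Put $r_v=F/2+\operatorname{dist}(v_0,v)$ and $r_{\max}=\max_vr_v\ge1$. Every vertex of a route $R$ satisfies $r_v\le c(R)/2$. For a task $\ell$ with ends $u,v$, define
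$$P_\ell=d_\ell+2\,\frac{q_\ell}{Q}\,(r_u+r_v).$$
This combines the identity DFF with the radial term of [12].

**Proposition 1.** *Every feasible $\mathbf y$ in (2.1) satisfies $\mathbf y\le\mathbf P$, and every route satisfies $P(R)\le3c(R)$. Hence $\mathbf P/3$ is feasible and is worth at least $LB_{\rm CG}/3$.*

*Proof.* Let $N=\lfloor Q/q_\ell\rfloor\ge Q/(2q_\ell)$. Drive to the nearer end of $\ell$, service $\ell$ back and forth $N$ times, and return. This route gives $Ny_\ell\le r_u+r_v+Nd_\ell$, so $y_\ell\le P_\ell$. If $q_\ell=0$, let $N\to\infty$. For the second claim, sum $P_\ell$ over $R$, using $r_u+r_v\le c(R)$ and $q(R)\le Q$. □

We will use $[\mathbf 0,\mathbf P]$ as a box in which to search for a better solution.

### 2.2. A Mixed Model with One Staircase Function per Vertex

Exact loads must be recorded, because they decide which large demands fit together. Our algorithm can afford to record them only at a few points of each route. We therefore cut routes into few pieces and use rounded loads inside the pieces. Separating large and small demands in this way is in the spirit of the mixed bounds of [19].

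Fix $\varepsilon\in(0,1/2]$, put $K=\lceil10/\varepsilon\rceil$, and let $k\ge1$ be an integer to be chosen later.

#### 2.2.1. Two Tools from the Literature

**Clusters** ([22, 20]; see [10, §2] for this form). In $O(kmn^{1/k}\log^{O(1)}n)$ time, one can deterministically compute sets $V=A_0\supseteq\dots\supseteq A_k=\emptyset$ and the clusters
$$C(h)=\{v:\ \operatorname{dist}(h,v)<\operatorname{dist}(v,A_{i+1})\},\qquad h\in A_i\setminus A_{i+1},$$
together with these distances, so that each vertex lies in $O(kn^{1/k}\log n)$ clusters.

We call $h$ the *hub* of $C(h)$. Let $G_h$ be the subgraph induced by $C(h)$, with its tasks. By the triangle inequality, $G_h$ contains every shortest path from $h$ to a vertex of $C(h)$. The graphs $G_h$ have total size $O(kmn^{1/k}\log n)$.

**Cost approximators** ([10, §§4–5], following [21]). Let $G'$ be a connected undirected graph with positive real lengths. For a supply vector $\beta$ of sum zero, let $\mathrm{OPT}(\beta)$ be the minimum cost of an uncapacitated flow routing $\beta$. In near-linear time, one can deterministically construct an implicit matrix $\Gamma$ such that
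$$\mathrm{OPT}(\beta)\le\|\Gamma\beta\|_1\le\alpha\,\mathrm{OPT}(\beta)\quad\text{for all such }\beta,\qquad\alpha=O(\log^3|V(G')|).$$
Products with $\Gamma$ and $\Gamma^\top$ also take near-linear time. We use one value $\alpha\ge1$ for all graphs below.

Define the following convex set of functions on the vertices of $G'$:
$$\mathcal L(G')=\{t\mathbf 1+\Gamma^\top\mathbf x:\ t\in\mathbb R,\ \|\mathbf x\|_\infty\le1\}.$$
For $\beta$ of sum zero, the maximum of $\beta^\top\pi$ is $\|\Gamma\beta\|_1$ over $\mathcal L(G')$. By flow duality, it is $\mathrm{OPT}(\beta)$ over the 1-Lipschitz functions. Comparing these support functions shows that **$\mathcal L(G')$ contains every 1-Lipschitz function, and all its members are $\alpha$-Lipschitz.**

#### 2.2.2. Cutting a Route into Few Pieces

A *leg* is a walk that starts at some vertex $h$ and stays in $G_h$. A *link* is either a single step, or a fixed dead-headed shortest path from some $v\in C(h)$ to $h$.

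The next lemma combines the usual special treatment of the largest knapsack items (see, *e.g.*, [5]) with the detour argument used for emulators in [23, 4].

**Lemma 1.** *Let $\mathbf y\ge0$ and let $R$ be a route of cost $c$. There is a closed walk $R'$ at $v_0$, made of at most $H=12K^k$ links and legs, such that:*

1. *the services of $R'$ are a subset of those of $R$, and $y(R')\ge(1-1/K)\,y(R)$;*
2. *$F+d(R')\le(1+8/K)\,c$;*
3. *$q(\text{links})+(1+1/K)\,q(\text{legs})\le Q$.*

*Proof.* Rank the services of $R$ by demand, $q_{(1)}\ge q_{(2)}\ge\cdots$, and pad the list with zeros. Call the first $K$ ranks *heavy*, and let $\tau$ be the total demand of the others. For $i\in[1..K]$, class $i$ consists of the ranks congruent to $i$ modulo $K$. The demand $q_{(i+tK)}$ is at least the average demand of ranks $(t+1)K+1,\dots,(t+2)K$. Hence every class has demand at least $\tau/K$.

Remove the services of the class of least $y$-value, and dead-head their edges instead. This gives property 1. Property 3 follows provided all remaining heavy services become links. There are at most $K-1$ of them, and they cut the walk into at most $K$ sections.

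Put $\rho_i=cK^{i-k-1}$. We process each section in stages. Let $x$ be the current vertex, and take the least $i\in[0..k-1]$ with $\operatorname{dist}(x,A_{i+1})>\rho_{i+1}$. A vertex $h\in A_i$ nearest to $x$ satisfies $\operatorname{dist}(x,h)\le\rho_i$, so $h\notin A_{i+1}$. If $\operatorname{dist}(x,v)\le\rho_{i+1}/3$, then
$$\operatorname{dist}(h,v)\le\rho_i+\rho_{i+1}/3\le2\rho_{i+1}/3<\operatorname{dist}(v,A_{i+1}),$$
and so $v\in C(h)$.

The stage inserts the link from $x$ to $h$, followed by a leg. This leg returns to $x$ by a shortest path, and then follows the longest initial part of the remaining section that has length at most $\rho_{i+1}/3$. If the section is not finished, its next step becomes a link and we call the stage *full*.

A full stage consumes more than $\rho_{i+1}/3$ of the length of $R$. Its detour has length at most $2\rho_i$, which is at most $6/K$ times the length consumed. There are at most $3c/\rho_1=3K^k$ full stages. There are at most $K$ other stages, each with a detour of length at most $2\rho_{k-1}=2c/K^2$. This gives property 2. The number of pieces is at most $9K^k+2K+K\le H$. □

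#### 2.2.3. The Local Inequalities

Put $\gamma=1/(5K)$, so that $(1+\gamma)^2(1+2\gamma)\le1+1/K$. Let $J$ be the least positive integer such that
$$\gamma^2J\ge4\ln\frac{12\,r_{\max}}{\delta},\qquad\text{where }\ \delta=\frac1{60\,\alpha KHJ}.\tag{2.2}$$
Then $J=O(K^2(k\log K+\log(nU)))$.

Each leg will receive a load *allowance* from the set $\mathcal B=\{(1+\gamma)^i/2:\ i\in\mathbb Z_+\}\cap[0,Q]$. Under allowance $B$, the *scaled load* of a walk or a step is
$$s(W)=(1+2\gamma)\,J\,q(W)/B.$$

Let $\mathcal U$ be the convex set of triples $z=(\mathbf y,f,g)$ consisting of:

- a vector $\mathbf 0\le\mathbf y\le\mathbf P$;
- for each $v\in V$, a non-decreasing *staircase* $f_v:[0..Q]\to[-r_v,r_v]$;
- for each $h\in V$, $B\in\mathcal B$ and $j\in[0..J]$, a function $g_{h,B}(\cdot,j)\in\mathcal L(G_h)$ with $-\delta\le g_{h,B}(h,j)\le2r_h$.

We extend $g_{h,B}(v,\cdot)$ to real arguments by linear interpolation, and keep it constant beyond $J$. The *local inequalities* are
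$$f_v(\lambda+q(W))-f_u(\lambda)+d(W)-y(W)\ge0,\tag{2.3}$$
$$f_v(\lambda+\lfloor B\rfloor)-f_h(\lambda)-g_{h,B}(v,j)\ge0,\tag{2.4}$$
$$g_{h,B}(v,j+s(e))-g_{h,B}(u,j)+d(e)-y(e)\ge0.\tag{2.5}$$
They are imposed as follows:

- (2.3) for every link $W$ from $u$ to $v$;
- (2.4) for all $h$, $B$, $j\in[0..J]$ and $v\in C(h)$;
- (2.5) for all $h$, $B$, every step $e$ of $G_h$ from $u$ to $v$, and every integer $j\ge0$ with $j+s(e)\le J$.

In (2.3) and (2.4), $\lambda$ ranges over all integers that keep both arguments in $[0..Q]$.

For tasks at a single vertex $v$, (2.3) reads $y_\ell\le f_v(\lambda+q_\ell)-f_v(\lambda)$. This is the dual of the arc-flow model [24], and it telescopes to $(\star)$ for the values $y_\ell/(2r_v)$. In this sense, $f_v$ defines a data-dependent DFF attached to $v$.

Put $M_{h,v}=1+4r_h+2\alpha\operatorname{dist}(h,v)$. We assign to (2.3), (2.4) and (2.5) the respective positive *widths*
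$$1+r_u+r_v+d(W)+P(W),\qquad M_{h,v},\qquad s(e)M_{h,v}+(\alpha+1)d(e)+P(e).$$
**On $\mathcal U$, each left-hand side is bounded in absolute value by its width.** For (2.3) this is immediate. For (2.4), use $r_v\le r_h+\operatorname{dist}(h,v)$ and the $\alpha$-Lipschitz property. For (2.5), any two values of $g_{h,B}(v,\cdot)$ differ by at most $M_{h,v}$, so this function is $M_{h,v}$-Lipschitz in $j$. The bound for (2.5) holds for every integer $j\ge0$, even where the inequality is not imposed.

Interpolation has a probabilistic meaning. Let $\xi(s)$ take the values $\lfloor s\rfloor$ and $\lceil s\rceil$, with mean $s$. Then $g(v,j+s)=\mathbb E\,g(v,j+\xi(s))$ for integer $j$. Random rounding and interpolation of a resource have both been used for constrained paths [6, 15]. Here, randomness occurs only in the analysis.

**Lemma 2.** *Assume $\gamma^2J\ge1$.*

*(a) $\mathbb E\,(1-\gamma)^{\xi(s)}\le e^{-\gamma s}$.*

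*(b) If $\sum_ts_t\le J/(1+\gamma)$, then independent roundings satisfy $\Pr[\sum_t\xi(s_t)\ge J]\le e^{-\gamma^2J/4}$.*

*(c) If $s=(1+2\gamma)J\theta$ with $\theta\ge1$, and $j\le J$, then $e^{\gamma s}(1-\gamma)^j\ge\theta e^{\gamma^2J}$.*

*Proof.* The expectation in (a) equals $(1-\gamma)^{\lfloor s\rfloor}(1-\gamma(s-\lfloor s\rfloor))$; apply $1-x\le e^{-x}$. In (b), the sum can be written as a sum of independent $0/1$ variables, and the Chernoff bound gives $\exp(-\gamma^2J/(3+3\gamma))$. In (c), the inequality $1-\gamma\ge e^{-\gamma(1+\gamma)}$ bounds the left-hand side below by $e^{\gamma^2J\theta}\ge\theta e^{\gamma^2J}$. □

None of these estimates depends on the number of services in a leg.

#### 2.2.4. The Local Inequalities Describe the Dual Polytope

**Theorem 1.** *(a) Every feasible $\mathbf y$ in (2.1) extends to a triple $(\mathbf y,f,g)\in\mathcal U$ that satisfies all local inequalities.*

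*(b) If $(\mathbf y,f,g)\in\mathcal U$ violates no local inequality by more than $2\delta$ times its width, then $(1-10/K)\,\mathbf y$ is feasible in (2.1).*

*Proof.* **(a)** Proposition 1 gives $\mathbf y\le\mathbf P$. Define
$$f_v(\lambda)=-F/2+\sup\{y(W)-d(W):\ W\text{ from }v_0\text{ to }v,\ q(W)\le\lambda\}.$$
This function is non-decreasing. A dead-headed shortest path gives $f_v\ge-r_v$. Closing $W$ by a shortest path to the depot gives $f_v\le r_v$. By concatenation, every walk $W$ from $u$ to $v$ satisfies
$$y(W)-d(W)\le f_v(\lambda')-f_u(\lambda)\qquad\text{whenever }\lambda+q(W)\le\lambda'\le Q.\tag{2.6}$$
This contains (2.3).

Fix $h$ and $B$. Let $g(v,j)$ be the supremum, over all legs $W$ from $h$ to $v$ of arbitrary load, of
$$\operatorname{val}(W,j)=y(W)-d(W)-\delta\,e^{\gamma s(W)}(1-\gamma)^j.$$
We call the last term the *penalty*.

Suppose that $W$ is *overloaded*, meaning $\theta=q(W)/B>1$. Cut $W$ greedily into parts of load at most $Q$. Any two consecutive parts have total load above $Q$, so there are at most $2\theta+1\le3\theta$ parts. Applying (2.6) to each part gives $y(W)-d(W)\le6r_{\max}\theta$. By Lemma 2(c) and (2.2), the penalty is at least $12r_{\max}\theta$. Hence
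$$\operatorname{val}(W,j)\le-6r_{\max}\qquad\text{for overloaded }W.\tag{2.7}$$

Every other leg has $q(W)\le\lfloor B\rfloor$. Thus (2.6) and (2.7) together give (2.4), and in particular $g(h,j)\le2r_h$. The empty leg gives $g(h,j)\ge-\delta$. Appending a dead-headed edge does not change the penalty, so $g(\cdot,j)$ is 1-Lipschitz and belongs to $\mathcal L(G_h)$.

Finally, let $e$ be a step from $u$ to $v$ with $j+s(e)\le J$. For every leg $W$ ending at $u$, Lemma 2(a) gives
$$g(v,j+s(e))\ \ge\ \mathbb E\operatorname{val}\big(We,\,j+\xi(s(e))\big)\ \ge\ \operatorname{val}(W,j)+y(e)-d(e).$$
Taking the supremum over $W$ proves (2.5).

**(b)** Let $R$ be a route of cost $c$, and take $R'$ from Lemma 1. Since $F+d(R')\le2c$, all vertices $u,v$ of $R'$ satisfy $r_v\le c$ and $\operatorname{dist}(u,v)\le c$. Moreover, $P(R')\le3c$. Hence the links of $R'$ have width at most $8c$, and $M_{h,v}\le7\alpha c$ along its legs.

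Consider a leg $W$ of $R'$ from $h$ to $v$. Give it the least allowance $B\ge(1+\gamma)(1+2\gamma)\,q(W)$. If $q(W)=0$, then $\lfloor B\rfloor=0$. Otherwise $B\le(1+1/K)\,q(W)\le Q$, so this allowance exists in $\mathcal B$. In both cases $s(W)\le J/(1+\gamma)$. The widths of the steps of $W$ therefore sum to at most
$$7\alpha Jc+2(\alpha+1)c+3c\le14\alpha Jc.$$

Follow $W$ with a counter $j$ that starts at $0$ and increases by an independent $\xi(s(e))$ at each step $e$. Let $N$ be its final value. If $j+s(e)>J$ at some step, then $N\ge J$. By Lemma 2(b), this event has probability at most $\delta$. At each step, the expected left-hand side of (2.5) is therefore at least $-3\delta$ times its width. These expectations telescope, and we obtain
$$\mathbb E\,g_{h,B}(v,N)\ge-\delta+y(W)-d(W)-42\alpha\delta Jc.$$
Some $j\in[0..J]$ makes $g_{h,B}(v,j)$ at least this expectation. Using (2.4) for this $j$,
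$$f_v(\lambda+\lfloor B\rfloor)-f_h(\lambda)\ge y(W)-d(W)-57\alpha\delta Jc.$$
For a link, (2.3) gives the analogous inequality with increment $q(W)$ and error at most $16\delta c$.

Start with $\lambda=0$ and add these inequalities along $R'$. Property 3 of Lemma 1 keeps $\lambda\le Q$. The left-hand sides sum to at most $2r_{v_0}=F$, and the errors sum to at most $60\alpha\delta JHc=c/K$. Consequently,
$$(1-1/K)\,y(R)\le y(R')\le F+d(R')+c/K\le(1+9/K)\,c.$$
The claim follows from $(1-10/K)(1+9/K)\le1-1/K$. □

## 3. Optimizing the Mixed Model without Pricing

### 3.1. A Multiplicative Weights Scheme

We use a standard multiplicative weights argument [18, 1]. Write the local inequalities as $\psi_i(z)\ge0$ for $i\in I$, with widths $\omega_i$. Each $\psi_i$ is affine and has non-positive coefficients on $\mathbf y$.

Start with weights $w_i=1$ and perform $T=\lceil\delta^{-2}\ln|I|\rceil$ rounds. Round $t$ is as follows.

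1. Form $L(z)=\sum_iw_i\psi_i(z)/\omega_i$. Write it as $L'(f,g)-\sigma^\top\mathbf y$, with $\sigma\ge0$.
2. Choose $(f^t,g^t)$ maximizing $L'$ over the domain of $(f,g)$ in $\mathcal U$.
3. Choose $\mathbf y^t\in[\mathbf 0,\mathbf P]$ maximizing $\mathbf b^\top\mathbf y$ subject to $\sigma^\top\mathbf y\le L'(f^t,g^t)$.
4. Put $z^t=(\mathbf y^t,f^t,g^t)$ and multiply each $w_i$ by $1-\delta\psi_i(z^t)/\omega_i$.

**Lemma 3.** *Suppose that some $(\mathbf y^*,f^*,g^*)\in\mathcal U$ satisfies all the inequalities. Then the average $\bar z$ of $z^1,\dots,z^T$ belongs to $\mathcal U$, has $\mathbf b^\top\bar{\mathbf y}\ge\mathbf b^\top\mathbf y^*$, and satisfies $\psi_i(\bar z)\ge-2\delta\omega_i$ for all $i$.*

*Proof.* We have $\sigma^\top\mathbf y^*\le L'(f^*,g^*)\le L'(f^t,g^t)$. Hence $\mathbf y^*$ is a candidate in Step 3 of every round, which proves the claim on the objective.

Since $L(z^t)\ge0$, the total weight never increases. Using $1-x\ge e^{-x-x^2}$ for $|x|\le1/2$, the final weight of inequality $i$ satisfies
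$$\exp\big(-\delta T\psi_i(\bar z)/\omega_i-\delta^2T\big)\le w_i\le|I|\le e^{\delta^2T}.$$
Taking logarithms finishes the proof. □

### 3.2. The Almost-Linear Time Bound

**Theorem 2.** *Consider an undirected instance as in Section 2.1.1, with non-elementary routes and an unlimited fleet, and let $\varepsilon\in(0,1/2]$. A feasible solution of (2.1) of value at least $(1-\varepsilon)LB_{\rm CG}$ can be computed deterministically in*
$$m\cdot2^{O(\sqrt{\log n\,\log(1/\varepsilon)})}\cdot(\log(nU)/\varepsilon)^{O(1)}$$
*arithmetic operations.*

*Proof.* Run the above scheme and return $(1-10/K)\,\bar{\mathbf y}$. By Theorem 1(a), Lemma 3 applies to an optimal $\mathbf y^*$, which gives the value. Theorem 1(b) gives feasibility. It remains to perform the rounds without enumerating the loads $\lambda$.

Group inequalities that differ only in $\lambda$ into one *family*. Each inequality (2.5) forms a family by itself. There are
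$$\Phi=O(kmn^{1/k}\log n\cdot|\mathcal B|\,J)$$
families, and $|I|\le(Q+1)\Phi$. Step 2 separates over the functions $f_v$ and $g_{h,B}(\cdot,j)$.

**The best staircase has at most one jump.** The domain of $f_v$ is the convex hull of the functions that equal $-r_v$ below a threshold and $r_v$ from that threshold on. We always choose such a function. Within one family, $\psi_i(z^t)$ then changes at no more than two values of $\lambda$, and $\omega_i$ is constant. The weights of a family are thus piecewise constant in $\lambda$, with $O(T)$ pieces, and we store only these pieces.

The coefficient of $f_v(\lambda)$ in $L'$ is a signed sum of shifts of these piecewise constant functions. Between its breakpoints, the objective is linear in the threshold. Sorting and prefix sums therefore give all optimal thresholds in $O(\Phi T\log(\Phi T))$ operations. Summing over the pieces gives the remaining coefficients of $L$.

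**The best $g_{h,B}(\cdot,j)$ needs two matrix-vector products.** Let $\beta$ be its coefficient vector, and put $\beta'=\beta-(\sum_v\beta_v)\mathbf 1_h$. Then
$$\beta^\top\pi=\Big(\sum_v\beta_v\Big)\pi(h)+\beta'^\top\pi.$$
The second term is maximized by $\Gamma^\top\operatorname{sign}(\Gamma\beta')$, and it is unaffected by adding a constant to $\pi$. We choose this constant so that $\pi(h)$ is the better end of $[-\delta,2r_h]$. Over all $h,B,j$, this takes $\Phi\log^{O(1)}n$ operations.

**Step 3 is a fractional knapsack problem**, which is solved by sorting.

For $k=O(\log n)$, the total is $\Phi T^2$ up to logarithmic factors, which is
$$mn^{1/k}K^{4k}\,(K\log(nU))^{O(1)}.$$
Take $k=\lceil\sqrt{\ln n/\ln K}\,\rceil$. Then $n^{1/k}K^{4k}\le K^4\exp(5\sqrt{\ln n\ln K})$. □

### 3.3. Adding a Fleet Size Constraint

The model of [19] also imposes $\sum_Rx_R\le p$. Its dual maximizes $\mathbf b^\top\mathbf y-p\mu$ subject to $y(R)\le c(R)+\mu$ and $\mathbf y,\mu\ge0$. Let $Z_p$ be the supremum of this dual.

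**Corollary 1.** *Assume that $p\ge1$ and that $U$ also bounds $p$ and the $b_\ell$. Within the time bound of Theorem 2, one can either prove that the primal with fleet size $p$ is infeasible, or find a feasible solution of its dual of value at least $(1-\varepsilon)Z_{(1+\varepsilon)p}$.*

*Proof.* A feasible primal has a solution of cost at most $\bar Z=pF+\sum_\ell b_\ell(d_\ell+2nU)$: remove the excess services, and let each vehicle pass through the depot after every service. Any larger dual value therefore proves infeasibility.

Let $Z(\mu)$ be the optimum (2.1) for fixed cost $F+\mu$. The function $\phi(\mu)=Z(\mu)-(1+\varepsilon)p\mu$ is concave, with $\phi(0)\ge0$ and $\sup\phi=Z_{(1+\varepsilon)p}$.

Apply Theorem 2 with accuracy $\eta=\varepsilon/4$, for $\mu=0$ and for $\mu=\eta(1+\eta)^i$, $i\ge0$, up to the first value $\bar\mu>2\bar Z/(\varepsilon p)$. The dual value obtained at $\mu$ is at least
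$$(1-\eta)Z(\mu)-p\mu\ge(1-\eta)\phi(\mu)+\varepsilon p\mu/2.$$
If $\phi(\bar\mu)\ge0$, the value at $\bar\mu$ exceeds $\bar Z$. Otherwise $\phi$ has a maximizer $\mu^*\le\bar\mu$, and some tested $\mu$ has $\phi(\mu)\ge\phi(\mu^*)/(1+\eta)$. For $\mu^*\ge\eta$, this follows from concavity and $\phi(0)\ge0$. For $\mu^*<\eta$, it follows from $Z(\mu^*)\le(1+\eta)Z(0)$, because all routes cost at least $1$. Finally, $(1-\eta)/(1+\eta)\ge1-\varepsilon$. □

## 4. DFF-based Bounds for `Distance Constrained General Routing`

### 4.1. Problem Definition

We return to an unlimited fleet and add a distance limit $D\le U$. Two versions occur in [19]. In the *service version*, only serviced edges count towards $D$. In the *travel version*, every traversal counts. `Distance-Constrained Arc Routing` is the travel version with no vertex tasks and with zero demands.

For a walk $W$, put $\mathbf t(W)=(q(W)/Q,\ d^\circ(W)/D)$, where $d^\circ$ is the counted distance. We write $|\mathbf t|$ for the sum of the two coordinates. A *$\theta$-route* is a closed walk at $v_0$ with at least one service and $\mathbf t\le(\theta,\theta)$. Let $LB_{\rm CG}(\theta)$ be the optimum (2.1) over $\theta$-routes. The true instance corresponds to $\theta=1$.

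### 4.2. A Near-Linear Time Bound

When slack is allowed, neither the staircases nor the clusters are needed.

**Theorem 3.** *Consider either version on an undirected graph, and assume that every task is serviced by some 1-route. For $\varepsilon\in(0,1/2]$, one can deterministically compute a vector $\mathbf y$ that is dual feasible for all 1-routes and satisfies $\mathbf b^\top\mathbf y\ge(1-\varepsilon)LB_{\rm CG}(1+\varepsilon)$, in $m(\log(nU)/\varepsilon)^{O(1)}$ arithmetic operations.*

*Proof.* In the travel version, delete the vertices farther than $D/2$ from $v_0$. They lie on no 1-route, and afterwards $r_{\max}\le(F+D)/2$. Keep $K$ and $\gamma$ as before, and let $\mathbf y^*$ be optimal for $\theta=1+\varepsilon$.

**The box.** Let $\ell$ have ends $u,v$. Its direct route is a 1-route. Let it service $\ell$ back and forth $1+2\lfloor1/(K|\mathbf t(\ell)|)\rfloor\ge1/(K|\mathbf t(\ell)|)$ times. The result is a $(1+2/K)$-route, so
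$$y^*_\ell\le P_\ell:=d_\ell+K|\mathbf t(\ell)|(r_u+r_v).$$
Every 1-route satisfies $P(R)\le3Kc(R)$. With $M=6Kr_{\max}$, every walk satisfies
$$y^*(W)-d(W)\le M\,|\mathbf t(W)|/3.\tag{4.1}$$

**The model.** Let $J$ be the least positive integer with $\gamma^2J\ge4\ln(3M/\delta)$, where now $\delta=1/(190\alpha K^2J^2)$. Put $\mathbf s(W)=J\,\mathbf t(W)/(1+\gamma)$. Put $\kappa=1$ in the service version, and $\kappa=1+3MJ/D$ in the travel version.

The variables are $\mathbf y\in[\mathbf 0,\mathbf P]$ and, for each $\mathbf j\in[0..J]^2$, a function $g(\cdot,\mathbf j)\in\kappa\mathcal L(G)$ with $-F/2-2\delta\le g(v_0,\mathbf j)\le F/2$. We cap each coordinate of $\mathbf j$ at $J$ and interpolate bilinearly, which corresponds to rounding the two coordinates independently.

For every step $e$ from $u$ to $v$ and every $\mathbf j$ with $\mathbf j+\mathbf s(e)\le(J,J)$, we impose
$$g(v,\mathbf j+\mathbf s(e))-g(u,\mathbf j)+d(e)-y(e)\ge0.\tag{4.2}$$
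As for (2.5), a width valid for all integer $\mathbf j\ge0$ is
$$|\mathbf s(e)|\,\big(F+1+2\alpha\kappa\operatorname{dist}(v_0,v)\big)+(\alpha\kappa+1)d(e)+P(e).$$

**The vector $\mathbf y^*$ extends to a solution.** Let $g(v,\mathbf j)$ be the supremum, over all walks $W$ ending at $v$, of
$$y^*(W)-d(W)-\chi(W)-\delta\sum_{i=1}^2e^{\gamma s_i(W)}(1-\gamma)^{j_i},$$
where $\chi(W)=F/2$ if $W$ starts at $v_0$, and $\chi(W)=M$ otherwise. Lemma 2(a) gives (4.2), as in Theorem 1(a). Empty walks give $g\ge-M-1$ and $g(v_0,\mathbf j)\ge-F/2-2\delta$.

Suppose that a coordinate of $\mathbf t(W)$ exceeds $1+1/K$. Put $\theta=\max_it_i(W)/((1+\gamma)(1+2\gamma))>1$, so that $|\mathbf t(W)|\le3\theta$. By (4.1) and Lemma 2(c), the value of $W$ is at most $M\theta-3M\theta<-M-1$.

We may therefore restrict the supremum to walks that have value at least $-M-1$ and both coordinates of $\mathbf t$ at most $1+1/K$. By (4.1), these walks have $y^*(W)-d(W)\le M$ and penalty at most $3M$. In particular, $g\le M$. Also $g(v_0,\mathbf j)\le F/2$: for walks starting at $v_0$ this is the feasibility of $\mathbf y^*$, and the other walks have value at most $0$.

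Now dead-head an edge $e$, and put $s=s_2(e)$. If $s\le1$, appending $e$ multiplies the penalty by at most $1+s$. If $s>1$, we use $-M-1\le g\le M$. In both cases, the values of $g(\cdot,\mathbf j)$ at the two ends of $e$ differ by at most $d_e+3Ms\le\kappa d_e$. Hence $g(\cdot,\mathbf j)\in\kappa\mathcal L(G)$.

**Approximate solutions are almost dual feasible.** Let $R$ be a 1-route of cost $c$. In the travel version, $d(R)\le D$ and $M\le3K(F+D)$. Hence $\kappa\,d(R)\le10KJc$ in both versions. Since $|\mathbf s(R)|\le2J$, the widths along $R$ sum to at most
$$24\alpha KJ^2c+20\alpha KJc+3Kc\le47\alpha KJ^2c.$$

Follow $R$ with two random counters. By Lemma 2(b), the probability that one of them reaches $J$ is at most $2\delta$. If no inequality (4.2) is violated by more than $2\delta$ times its width, telescoping as in Theorem 1(b) gives
$$y(R)\le c+2\delta+4\delta\cdot47\alpha KJ^2c\le(1+1/K)\,c.$$

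We apply the scheme of Section 3.1, without the staircases, and return $\bar{\mathbf y}/(1+1/K)$. Lemma 3 gives the claimed value and feasibility. There are $O(mJ^2)$ inequalities, each round takes $mJ^2\log^{O(1)}n$ operations, and $J,T\le(K\log(nU))^{O(1)}$. □

### 4.3. Keeping Both Limits Exact

The next reduction adapts the classical one for two-dimensional knapsack [14, Ch. 9].

**Proposition 2.** *Unless P = NP, $LB_{\rm CG}(1)$ in the service version cannot be approximated within $1-\varepsilon$ in time polynomial in the bit size of the input and in $1/\varepsilon$, even on stars.*

*Proof.* Take a `Subset Sum` instance with numbers $z_1,\dots,z_\nu$, $\nu\ge2$, and target $t$. Choose an integer $S>t+\nu\max_iz_i$. Form the $N=2\nu$ numbers $S(\nu+1)^i$ and $S(\nu+1)^i+z_i$, and put $Y=t+S\sum_i(\nu+1)^i$. By uniqueness of digits in base $\nu+1$, the instance is positive exactly when $Y$ is a sum of $\nu$ of these numbers, with repetitions allowed.

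Let $a_{\max}$ be the largest of the $N$ numbers, and put $X=(\nu+1)(Y+a_{\max})$. For each number $a$, attach to the depot a required edge with demand $X+a$, length $X-a$ and $b=1$. Put $Q=\nu X+Y$, $D=\nu X-Y$ and $F=8N\nu^2X$. Any $\nu-1$ services fit in a route, and no $\nu+1$ services do. A choice of $\nu$ services fits exactly when its numbers sum to $Y$.

In a negative instance, $y_\ell=F/(\nu-1)$ is feasible, so the bound is at least $FN/(\nu-1)$. In a positive instance, use a route with $\nu$ services to the extent $1/\nu$. Cover the rest with routes that service one edge $\nu-1$ times. The cost is at most
$$(F+2\nu X)\Big(\frac1\nu+\frac{N-1}{\nu-1}\Big)\le\frac{FN}{\nu-1}\Big(1-\frac3{4N\nu}\Big).$$
Accuracy $\varepsilon=1/(2N\nu)$ separates the two cases. □

## 5. Conclusions

The DFF bounds of [19] use the same function everywhere in the network and ignore dead-heading. With one staircase per vertex, linked by local inequalities, the non-elementary CG bound of undirected capacitated routing is recovered up to a factor $1-\varepsilon$ in almost-linear time. The closed-form bound remains useful, since it supplies the box that keeps the number of rounds small.

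The powers of $1/\varepsilon$ and $\log(nU)$ in our analysis are large, and we do not claim a speed-up on benchmark instances. We leave open whether near-linear time is possible with exact capacity, and whether the method extends to directed graphs or to the elimination of longer cycles.

## Appendix A. Routes without Immediate Repetitions and the $q$-Route Bound

In Section 2, a vehicle may service a vertex repeatedly without moving, which weakens the bound for `Vehicle Routing`. Call a walk *proper* if any two successive services concern different tasks. When all tasks are vertices, proper routes give the basic $q$-route relaxation [7], without 2-cycle elimination, in the shortest path metric of $G$.

**Theorem 4.** *Theorem 2 remains true, under the same assumptions, when (2.1) ranges over proper routes only.*

*Proof.* Number the tasks in binary. Let $\mathcal S$ consist of $\emptyset$, $\mathcal T$, and the sets of tasks obtained by fixing one bit. Then $|\mathcal S|=O(\log n)$, and for $\ell\ne\ell'$ some member of $\mathcal S$ contains $\ell$ but not $\ell'$.

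A *marked walk* carries a set $S\in\mathcal S$, initially arbitrary. Dead-heading keeps $S$. Servicing $\ell$ requires $\ell\notin S$ and replaces $S$ by any $S'\ni\ell$. A walk is proper exactly when it can be marked. We now list the changes to Sections 2 and 3.

**The box.** Let $\mathbf P$ be as in Section 2.1.2, and let $\operatorname{dist}(\ell,\ell')$ be the distance between the closest ends of two tasks. For $\ell$ with ends $u,v$, define
$$P'_\ell=\min\Big\{r_u+d_\ell+r_v,\ \ 2\min_{\ell'\ne\ell}\big(P_\ell+P_{\ell'}+\operatorname{dist}(\ell,\ell')\big)\Big\}.$$

Every feasible $\mathbf y$ satisfies $\mathbf y\le\mathbf P'$. The first term comes from the direct route. For the second, take a closed walk servicing $\ell$ and $\ell'$, of length at most $2(d_\ell+d_{\ell'}+\operatorname{dist}(\ell,\ell'))$. Join it to the depot at the end $x$ of these tasks with least $r_x$. Repeat it $\lfloor Q/(q_\ell+q_{\ell'})\rfloor$ times, or arbitrarily often if both demands vanish. If $q_\ell+q_{\ell'}>Q$, use it once and service only $\ell$. In all cases,
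$$y_\ell\le2(d_\ell+d_{\ell'}+\operatorname{dist}(\ell,\ell'))+4r_x(q_\ell+q_{\ell'})/Q\le2(P_\ell+P_{\ell'}+\operatorname{dist}(\ell,\ell')).$$

On a proper route, use the first term for the last service and take the successor as $\ell'$ for the others. This gives $P'(R)\le15c(R)$. The vector $\mathbf P'$ is computed with one multi-source Dijkstra run per member of $\mathcal S$, and it replaces $\mathbf P$ from now on.

**The decomposition.** After removing a class in Lemma 1, keep only the first service of each run of equal tasks. A service is then lost only if it, or its predecessor in $R$, belongs to the removed class. Some class therefore loses at most $2y(R)/K$. The resulting walk $R'$ is proper, and we mark it.

**The model.** We use staircases $f_{v,S}$ and functions $g_{h,B,S_0}((v,S),j)$, where $S_0$ is the mark at the start of the leg. Inequalities (2.3)–(2.5) are imposed with marked vertices, links and steps.

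Fix $h$ and $B$. For vertices and tasks of $G_h$, and for $\mathcal A\subseteq\mathcal T$, put
$$N_v=1+4r_h+2\operatorname{dist}(h,v),\qquad\tau_\ell=d_\ell+s(\ell)(N_u+N_v),$$
$$\Delta(v,\mathcal A)=2\min\{\operatorname{dist}_{G_h}(v,\ell')+\tau_{\ell'}:\ \ell'\in\mathcal A\text{ is a task of }G_h\},$$
where $u,v$ are the ends of $\ell$ and $\min\emptyset=\infty$. The values of $\Delta$ needed below come from $O(\log n)$ Dijkstra runs in $G_h$.

Let $\widehat G$ be the undirected graph on $C(h)\times\mathcal S$ with the following edges:

- a copy of $G_h$ for each mark;
- an edge of length $N_h$ between any two copies of $h$;
- for each marked service of $\ell$ from $(u,S)$ to $(v,S')$, an edge of length
$$\min\{N_u+N_v,\ \ \tau_\ell+\Delta(u,S)+\Delta(v,\mathcal T\setminus S')\}.\tag{A.1}$$

We require $g(\cdot,j)\in\mathcal L(\widehat G)$ and $-\delta\le g((h,S_0),j)\le2r_h$. Every copy of $v$ is within distance $N_v$ of $(h,S_0)$ in $\widehat G$. We can therefore take $M_{h,v}=3\alpha N_v$. The width of (2.5) becomes $s(e)M_{h,v}+\alpha\hat d(e)+d(e)+P'(e)$, where $\hat d(e)$ is the length of $e$ in $\widehat G$.

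**Theorem 1(a).** Define $f$ as before, using marked walks. Define $g$ as before, allowing any initial mark but subtracting $2r_h$ if this mark differs from $S_0$. Two staircases at $h$ differ by at most $2r_h$, so the proofs of (2.3)–(2.7) are unchanged. They give
$$-2r_h-\delta-\operatorname{dist}(h,v)\le g((v,S),j)\le2r_h+\operatorname{dist}(h,v).\tag{A.2}$$

It remains to show that $g(\cdot,j)$ is 1-Lipschitz on $\widehat G$. Dead-heading handles the copies of $G_h$. The range (A.2) handles the copies of $h$ and the first term of (A.1).

For the second term, we first claim that $g(\cdot,j)$ decreases by at most $\tau_\ell$ along any marked service of $\ell$ from $u$ to $v$. If $s(\ell)\ge1$, this follows from (A.2). Otherwise, by (2.7), it suffices to consider legs ending at $u$ that are not overloaded and whose value is at least the lower bound in (A.2). Their penalty is at most $N_u$, and appending the service multiplies it by at most $1+s(\ell)$. This proves the claim.

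For the opposite direction, take tasks $\ell^+\notin S'$ and $\ell^-\in S$ attaining the two values of $\Delta$. Both differ from $\ell$. Starting from $(v,S')$, make a round trip to service $\ell^+$, then service $\ell$ from $v$ to $u$, and then make a round trip to service $\ell^-$. This walk can be marked so that it ends at $(u,S)$. By the claim, $g(\cdot,j)$ decreases along it by at most the second term of (A.1).

**Theorem 1(b).** Along a leg of $R'$, we have $N_v\le7c$ and $\sum\tau_\ell\le16Jc$. Use the first term of (A.1) for the first and last services of the leg. For every other service, its predecessor lies in $S$ and its successor lies outside $S'$, so they are candidates in the two values of $\Delta$. Summing gives $\sum\hat d(e)=O(Jc)$. The error per link or leg is therefore still $O(\alpha\delta Jc)$.

After enlarging the absolute constant $60$ in (2.2), we obtain $(1-2/K)\,y(R)\le(1+9/K)\,c(R)$. Thus $(1-11/K)\,\bar{\mathbf y}$ is feasible, and we take $K=\lceil11/\varepsilon\rceil$. The marks enlarge the model by a factor $\log^{O(1)}n$, and Sections 3.1 and 3.2 apply unchanged. □
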